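\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm{free}}}
\newcommand{\Xg}{\mathcal{X}_{\mathrm{goal}}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{Near-Optimal Feedback Motion Planning for Reversible Nonholonomic Systems in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the cost of near-optimal minimum-time planning from all initial states grows with the inverse of the clearance $\delta$ for reversible systems. These are Lipschitz systems with convex velocity sets in which every velocity can be reversed at a bounded loss of speed. They include the driftless nonholonomic systems whose control set is a convex neighborhood of zero. Fix such a system in $\R^n$, with access to its local velocity sets, and a time horizon. For arbitrary obstacles given by a collision checker, we present a deterministic algorithm that runs in time $\delta^{-n-o(1)}$, almost linear in the number of cells of size $\delta$. From every state that can reach the goal within the horizon with clearance $\delta$, it returns a collision-free control that is at most $1+\eta$ times slower than the best such trajectory, where $\eta$ is fixed or $\eta=\delta^{o(1)}$. Conversely, for $n\ge2$ and every system that is not identically at rest, the task requires $\Omega(\delta^{-n})$ collision checks. The exponent is therefore the dimension of the state space, whatever the degree of nonholonomy. The same running time suffices to synthesize a sampled state feedback with period $\delta^{o(1)}$ that tolerates disturbances of order $\eta\delta$. No steering function, bracket condition or regularity of the obstacles is needed.
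\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{feedback} motion planner must tell a robot, in whichever state it finds itself, how to reach a goal quickly without collision. A standard way to quantify this task is to compare the planner with the trajectories that keep a clearance $\delta$ from the obstacles~\cite{DXCR}. Without differential constraints, a roadmap with $O(\delta^{-n})$ vertices in dimension $n$ matches such trajectories up to any fixed factor $1+\eta$~\cite{JIP,TSP}.

The standard guarantees under differential constraints are much more expensive. Roadmaps for driftless nonholonomic systems trace trajectories at scale $\delta$ once they have about $\delta^{-n_H}$ samples, where $n_H$ is the Hausdorff dimension of the sub-Riemannian metric~\cite{KF13,SJP}. This exponent is $4$ for the simple car and can be quadratic in $n$. The iPolicy algorithm of Zhao, Jha, Wang and Zhu~\cite{iPolicy} avoids steering by running value iterations on the set-valued discretization of~\cite{CQS}. With spatial resolution $d$ and time step $\epsilon$, that discretization perturbs velocities by an amount of order $d/\epsilon+\epsilon$. Reducing the perturbation to $\delta$ takes $d$ of order $\delta^2$, hence $\delta^{-2n}$ samples. The authors of~\cite{iPolicy} prove convergence of the value estimates, without a rate, and identify computation as the main obstacle. They also observe that some computation can be saved when the robot is able to stop.

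We show that if the robot is also able to back up, then the whole increase in the exponent can be removed.

\textbf{Contributions.}
We consider a fixed reversible system (Assumption~\ref{as:system}), a fixed horizon, and the query model of Assumption~\ref{as:model}.
\begin{itemize}
\item For $\eta=\delta^{o(1)}$, the algorithm hPolicy computes in time $\delta^{-n-o(1)}$ a table of safe controls for all initial states. Each is within a factor $1+\eta$ of the best $\delta$-clear trajectory, whenever that trajectory fits in the horizon (Theorem~\ref{th:main}). The guarantee concerns true trajectories of the system.
\item The same time bound yields a state feedback, sampled with period $\delta^{o(1)}$, that retains safety and near-optimality under small persistent disturbances (Theorem~\ref{th:feedback}).
\item For each nontrivial system in dimension $n\ge2$, computing such a table takes $\Omega(\delta^{-n})$ collision checks, even with randomization (Theorem~\ref{th:lower}).
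\end{itemize}
We know of no earlier worst-case guarantee with exponent $n$ among arbitrary obstacles, even for the simple car.

The idea is as follows. A walk with $k$ arcs on a grid of spacing $s$ hides a rounding error of up to $ks$. We keep $s$ close to $\delta$ and reduce $k$ to $\delta^{-o(1)}$ by a hierarchy of shortcuts. The difficulty is that two walks between the same grid points have different true displacements, so replacing one by the other brings the error back. We store enough shortcuts that each such difference is a small fractional combination of the displacements of at most $n$ loops. Executing these loops occasionally keeps the accumulated error bounded and costs very little time.

\textbf{Organization.}
Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem. The algorithm and its guarantees appear in Section~\ref{sec:algorithm}, and the proofs in Section~\ref{sec:analysis}. Section~\ref{sec:examples} discusses examples, and Section~\ref{sec:conclusion} lists open questions.

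\section{Related Work}\label{sec:related}
Steering-based planners are the closest predecessors for driftless systems~\cite{KF13,SJP}. The analysis in~\cite{SJP} assumes smooth bracket-generating vector fields with constant growth vector and an optimal steering function. It connects $N$ samples at a radius of order $(\log N/N)^{1/n_H}$. Propagation-based planners dispense with steering and prune nearby states~\cite{BL,SST}. Deshpande and How~\cite{DH} recently obtained finite-sample guarantees for one such planner. Their result concerns differentially flat systems and compares with smooth trajectories that do not use the full control authority.

Grid methods treat all initial states at once. The error term $d/\epsilon$ is common to the set-valued schemes~\cite{CQS,BR,RW}. On the Heisenberg group, a grid adapted to the group law gives an error of order the square root of the step~\cite{ACD}. Near-linear empirical scaling on planar grids has been reported for the Reeds--Shepp car~\cite{KCM}.

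Our tools come from graph algorithms and discrepancy theory. Building shortcuts scale by scale is the idea of Cohen's hopsets~\cite{Cohen}; for a single vector field it resembles the phase flow method~\cite{YC}. Our hierarchy of hubs follows Elkin and Peleg~\cite{EP} and Thorup and Zwick~\cite{TZ}. Bernstein~\cite{Bernstein} obtained almost-linear time for shortest paths with two criteria in undirected graphs; see~\cite{Ashvinkumar} for directed graphs. These works approximate nonnegative totals within a factor $1+\eta$. Here a signed vector, the displacement, must be correct to within $\delta$ on every prefix of a path of length of order one. We achieve this with the rounding argument of B\'ar\'any and Grinberg~\cite{BG} and an approximate barycentric spanner~\cite{AK} of the loops. The use of loops to produce transverse motion is classical in nonholonomic steering~\cite{MS}. Our loops are found in the graph, so they avoid the obstacles and involve no Lie brackets.

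\section{Notations and Notions}\label{sec:notation}
We write $\|\cdot\|$ for the maximum norm on $\R^n$ and $\BB$ for its closed unit ball. Sums of sets are Minkowski sums. Given a spacing $s>0$, \emph{grid points} are the elements of $s\mathbb Z^n$, and $[x]$ is a nearest grid point to $x$, so that $\|x-[x]\|\le s/2$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the system and the horizon. They never depend on the obstacles, the goal or the accuracy parameters.

\section{Problem Formulation}\label{sec:problem}
The robot obeys
\begin{equation}\label{eq:system}
\dot x(t)=f(x(t),u(t)),\qquad u(t)\in\UU,
\end{equation}
and operates in a region $\XX\subseteq\R^n$. Let $F(x)\triangleq f(x,\UU)$.

\begin{assumption}\label{as:system}
The following hold.
\begin{itemize}
\item[(A1)] $\XX$ and $\UU\subseteq\R^m$ are nonempty and compact.
\item[(A2)] $f:\R^n\times\UU\to\R^n$ is continuous, bounded in norm by $M>0$, and $l$-Lipschitz in $x$.
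\item[(A3)] $F(x)$ is convex for every $x$.
\item[(A4)] (Reversibility) There is $\Lambda\ge1$ with $-F(x)\subseteq\Lambda F(x)$ for every $x$.
\end{itemize}
\end{assumption}
Conditions (A1)--(A3) correspond to the standing assumptions of~\cite{iPolicy}. Together with (A4) they imply $0\in F(x)$, which is the stopping condition of that paper.

Let $\Xf\subseteq\XX$ and $\Xg\subseteq\R^n$ be arbitrary sets, and let $\phi(\cdot;x,u)$ be the solution of~\eqref{eq:system} from $x$. A measurable control $u:[0,t]\to\UU$ has \emph{clearance $\delta\ge0$ at $x$} if
\[
\phi(t';x,u)+\delta\BB\subseteq\Xf\quad\text{for all }t'\in[0,t],\qquad \phi(t;x,u)+\delta\BB\subseteq\Xg .
\]
Let $\TT_\delta(x)\in[0,\infty]$ be the infimum of the durations of such controls. Thus $\TT_0$ is the minimal traveling time. Fix a horizon $T>0$. We seek, for all $x$ with $\TT_\delta(x)\le T$ simultaneously, a safe control of duration at most $(1+\eta)\TT_\delta(x)$.

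\begin{assumption}\label{as:model}
Arithmetic on real numbers, including rounding, has unit cost. The problem is accessed through two kinds of queries.
\begin{itemize}
\item[(A5)] A \emph{collision check} takes $z\in\R^n$ and $h\ge0$. It reports, at unit cost, whether $z+h\BB\subseteq\Xf$ and whether $z+h\BB\subseteq\Xg$.
\item[(A6)] A \emph{velocity query} takes $z\in\R^n$ and $\varepsilon\in(0,1/2]$. In time $\varepsilon^{-O(1)}$ it returns a finite set $\UU(z)\subseteq\UU$ with $F(z)\subseteq(1+\varepsilon)\conv f(z,\UU(z))$. For each $u\in\UU(z)$ it also returns $f(z,u)$ and a control $\bar u$ with $f(z,\bar u)=-f(z,u)/\Lambda$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:driftless}
A set $\UU(z)$ of size $O(\varepsilon^{-n})$ always exists. Write $F=F(z)$ and give its span the norm with unit ball $F\cap(-F)$, in which $F$ has radius at most $\Lambda$. An $\frac{\varepsilon}{1+\varepsilon}$-net $S\subseteq F$ satisfies $F\subseteq\conv S+\frac{\varepsilon}{1+\varepsilon}F$. Comparing support functions gives $F\subseteq(1+\varepsilon)\conv S$.

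For a driftless system $f(x,u)=\sum_iu_ig_i(x)$ with bounded Lipschitz fields $g_i$ and a compact convex neighborhood $\UU$ of $0$, choose $\Lambda$ with $-\UU\subseteq\Lambda\UU$. Then (A2)--(A4) hold. A velocity query only evaluates the fields: take for $\UU(z)$ one net of $\UU$, and take $\bar u=-u/\Lambda$.
\end{remark}

\section{The Hierarchical Policy (hPolicy) Algorithm}\label{sec:algorithm}

\subsection{Algorithm statement}
The algorithm manipulates straight segments, which it may translate slightly but never deforms.

A \emph{segment} $e$ has a start $e^-\in\R^n$, an end $e^+\in\R^n$, a duration $t(e)>0$ and a vector $v(e)\triangleq e^+-e^-$. A \emph{library} $\LL$ is a finite collection of segments with an involution $e\mapsto\bar e$, called reversal, that swaps start and end and satisfies $t(\bar e)\le\Lambda t(e)$ for all $e$.

A \emph{$\sigma$-chain} over $\LL$ from $x_0$ is a sequence $\CC=(e_1,\dots,e_k)$ in $\LL$ whose points $x_i\triangleq x_{i-1}+v(e_i)$ satisfy $\|x_{i-1}-e_i^-\|\le\sigma$. Its end is $x_k$. For $r>0$ put
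\[
t(\CC)\triangleq\sum_it(e_i),\qquad \len_r(\CC)\triangleq t(\CC)+kr .
\]
The reversed sequence $\bar\CC=(\bar e_k,\dots,\bar e_1)$ is a $\sigma$-chain from $x_k$. The \emph{shortcut} of a nonempty chain is a new segment from $x_0$ to $x_k$ with duration $t(\CC)$, stored together with the list $\CC$. Its reversal is the shortcut of $\bar\CC$.

The directed multigraph $G(\LL,\sigma)$ has an arc with label $e\in\LL$ from a grid point $a$ to a grid point $a'$ whenever
\begin{equation}\label{eq:arc}
\|a-e^-\|\le\sigma+s,\qquad\|a'-e^+\|\le\sigma+s,\qquad\|a'-a-v(e)\|\le s .
\end{equation}
Its vertices are the endpoints of its arcs. Every arc has a reverse arc with label $\bar e$. For a walk $W$, the quantities $v(W)$, $t(W)$ and $\len_r(W)$ are obtained by summing over its labels. The reversed walk satisfies $v(\bar W)=-v(W)$ and $\len_r(\bar W)\le\Lambda\len_r(W)$. Notice that $v(W)$ need not vanish when $W$ is closed.

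Given $\delta,\eta\in(0,1/2]$, let $\chi\triangleq\exp(2lT)$. Let $J$ be the least positive integer with $2^J\eta\delta\ge576(n+2)(J+6)^3MT\chi$, and set
\begin{gather*}
\varepsilon=\frac{\eta}{2(J+6)},\qquad b=\Big\lceil\frac{40n\Lambda^2}{\varepsilon}\Big\rceil,\qquad
\kappa=\Big\lceil\sqrt{\frac{\log(1/\delta)}{\log b}}\,\Big\rceil,\qquad\beta=b^\kappa,\\
\rho=\frac{\delta}{24\chi},\qquad\gamma=\frac{\rho}{(J+2)^2},\qquad s=\frac{\gamma}{6(n+2)\beta},\qquad\tau=\frac sM,\qquad
\sigma_j=(j+1)\gamma,\qquad r_j=2^j\varepsilon\tau .
\end{gather*}
Each of the $J$ levels will lose a factor of about $1+\varepsilon$ in time and a distance $\gamma$ in position. The number $\beta$ controls how many arcs a stored walk may have. These choices give
\begin{equation}\label{eq:params}
(1+\varepsilon)^{J+6}\le1+\eta,\qquad3\rho\chi=\frac\delta8,\qquad\tau\le\frac{\varepsilon\delta}{8M},\qquad\beta r_0\le\frac{\delta}{8M},\qquad\beta r_J\ge2T .
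\end{equation}

\medskip\noindent\textbf{Algorithm 1: hPolicy.}
\begin{enumerate}
\item Examine each grid point $z$ in a fixed cube containing $\XX+\BB$. Call $z$ \emph{free} if $z+\frac34\delta\BB\subseteq\Xf$, and \emph{terminal} if in addition $z+\frac34\delta\BB\subseteq\Xg$.
\item Form the library $\LL_0$ of \emph{primitives}. For each free $z$ and each $u\in\UU(z)$, it contains the segment from $z$ to $z+\tau f(z,u)$, with duration $\tau$ and control $u$. Its reversal has duration $\Lambda\tau$ and control $\bar u$. Both have \emph{base point} $z$.
\item For $j=0,\dots,J-1$, set $\LL_{j+1}\leftarrow\texttt{Compress}(\LL_j,\sigma_j,r_j)$.
\item For $j=0,\dots,J$, run Dijkstra's algorithm backward from the terminal points in $G(\LL_j,\sigma_j)$ with lengths $\len_{r_j}$. \emph{Accept} the shortest walk found from a vertex if its length is at most $\min\{2\beta r_j,2T\}$. Also accept the empty walk at every terminal point.
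\item At each grid point keep an accepted walk of least duration, if there is one.
\end{enumerate}

\medskip
For a state $x$, let $\hat\TT(x)$ be the duration of the walk kept at $[x]$, or $\infty$ if there is none. The control $u_x$ is obtained by unfolding the labels of this walk into primitives and playing their controls in order.

The next procedure adds shortcuts around selected vertices, called hubs. A hub with a small neighborhood is connected to all of it. Hubs with large neighborhoods are thinned out and examined again at a larger radius.

\medskip\noindent\textbf{Algorithm 2: The \texttt{Compress}$(\LL,\sigma,r)$ procedure.}
If $\LL$ is empty, return it. Otherwise let $(V,E)=G(\LL,\sigma)$, with lengths $\len_r$. Put $\vol(a)=1+\deg(a)|V|/|E|$, where $\deg$ is the out-degree, so that the total volume is $2|V|$. Let $D=\lceil(2|V|)^{1/\kappa}\rceil$, $R_i=b^{i+1}r$ and $A_0=V$. For $i=0,\dots,\kappa-1$ do the following.
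\begin{enumerate}
\item \emph{Search.} From each hub $c\in A_i$ run Dijkstra's algorithm up to distance $R_i$, and let $S(c)$ be the set of settled vertices. If the volume of $S(c)$ comes to exceed $D^{i+1}$, stop at once, without scanning the last vertex, and call $c$ \emph{dense}. Otherwise call $c$ \emph{sparse of rank $i$}.
\item \emph{Thinning.} Greedily choose a maximal set $A_{i+1}$ of dense hubs whose sets $S(c)$ are pairwise disjoint.
\item \emph{Loops.} Perform this step and the next two for each sparse hub $c\in A_i$. For $a\in S(c)$ let $P_a$ be a shortest walk from $c$ to $a$. Call an arc $\alpha:a\to a'$ \emph{local} if $a,a'\in S(c)$ and $\len_r(\alpha)\le R_i$. Its \emph{loop} is the closed walk $Z_\alpha=P_a\,\alpha\,\bar P_{a'}$. Using Lemma~\ref{lem:basis}, choose loops $Z_1,\dots,Z_p$ among these, with $p\le n$, such that for every local arc
\[
v(Z_\alpha)=\sum_{k=1}^p\lambda_k(\alpha)\,v(Z_k),\qquad|\lambda_k(\alpha)|\le2^n .
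\]
\item \emph{Signatures.} The \emph{signature} of a local arc is $(\lfloor\beta^2\lambda_k(\alpha)\rfloor)_{k\le p}\in\mathbb Z^p$. The signature of a walk is the sum over its arcs. Run Dijkstra's algorithm from $(c,0)$ on pairs (vertex, signature), up to distance $R_i$. For every pair $(a,\omega)$ reached, this gives a shortest walk $Q_{a,\omega}$ from $c$ to $a$ with signature $\omega$.
\item \emph{Shortcuts.} For each nonempty walk $W$ among the $P_a$, $Z_k$ and $Q_{a,\omega}$, read its labels as a chain from $c$. Record the shortcut $\langle W\rangle$ of this chain, which goes from $c$ to $c+v(W)$, and record its reversal.
\end{enumerate}
Return $\LL$ together with all recorded segments.

\subsection{Performance guarantee}
For a sufficiently large constant $C$, define
\[
\Gamma(\delta,\eta)\triangleq\exp\Big(C\sqrt{\zeta\log(1/\delta)}+C\zeta\Big),\qquad\text{where }\zeta\triangleq\log\frac{\log(4/\delta)}{\eta}.
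\]
Then $\Gamma(\delta,\eta)=\delta^{-o(1)}$ as $\delta\to0$ whenever $\eta=\delta^{o(1)}$, and in particular for fixed $\eta$.

\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:system} and~\ref{as:model} hold, and fix $T$. For all $\Xf$, $\Xg$ and $\delta,\eta\in(0,1/2]$, hPolicy runs in time at most $\delta^{-n}\Gamma(\delta,\eta)$, and the following hold for every $x$.
\begin{itemize}
\item[(i)] If $\hat\TT(x)<\infty$, then $u_x$ is a piecewise constant control of duration $\hat\TT(x)$ with clearance $\delta/2$ at $x$.
\item[(ii)] If $\TT_\delta(x)\le T$, then $\hat\TT(x)\le(1+\eta)\TT_\delta(x)$.
\end{itemize}
The value $\hat\TT(x)$ is retrieved in time $O(1)$, and each successive piece of $u_x$ in time $O(\log\frac1{\delta\eta})$.
\end{theorem}

A \emph{sampled feedback with period $\Delta$} is a map $\pi$ from states to controls of duration at most $\Delta$. At the times $0,\Delta,2\Delta,\dots$ the robot measures its state $x$ and applies $\pi(x)$. Nothing is remembered from one period to the next.

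\begin{theorem}\label{th:feedback}
Under the same assumptions there is a constant $c_0>0$ with the following property. For $\delta,\eta,\Delta\in(0,1/2]$, a sampled feedback with period $\Delta$ can be computed in time $\delta^{-n}\Gamma(\delta,\eta\Delta)$ such that, from every $x$ with $\TT_\delta(x)\le T$ and for every measurable disturbance with $\|w(t)\|\le c_0\eta\delta$, the closed loop of $\dot x=f(x,u)+w$ reaches $\Xg$ by time $(1+\eta)\TT_\delta(x)$ and stays in $\Xf$ until then. Selecting $\pi(x)$ takes $O(1/(\eta\Delta))$ table lookups.
\end{theorem}

The exponent in Theorem~\ref{th:main} cannot be improved, even if optimality is ignored.

\begin{theorem}\label{th:lower}
Let $n\ge2$ and $T>0$. Suppose (A1) and (A2) hold and $f(x_0,u_0)\ne0$ for some $u_0\in\UU$ and some interior point $x_0$ of $\XX$. Consider a randomized algorithm that knows $f$ and accesses $\Xf$ and $\Xg$ by collision checks. Suppose that on every instance, with probability at least $2/3$, it outputs a function $\hat\TT$ such that, for all $x$,
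\[
\TT_\delta(x)\le T\ \Longrightarrow\ \hat\TT(x)<\infty\ \Longrightarrow\ \TT_0(x)<\infty .
\]
Then it makes $\Omega(\delta^{-n})$ collision checks in the worst case as $\delta\to0$.
\end{theorem}

\begin{remark}
hPolicy can be run in an anytime manner. Use $\delta_k=2^{-k}$ and $\eta_k=2^{-\sqrt k}$ for $k=1,2,\dots$, and retain the best control found for each state. The first $k$ runs take time $\delta_k^{-n-o(1)}$. By (i) and (ii), the retained durations decrease to $\lim_{\delta\downarrow0}\TT_\delta(x)$ at every $x$ where this limit is less than $T$.
\end{remark}

\section{Analysis}\label{sec:analysis}
The central step is Lemma~\ref{lem:compress}. It shows that after one call of \texttt{Compress}, the charge $r$ per segment can be doubled at almost no cost. The dynamics enter only afterwards.

\subsection{Preliminaries}
The first lemma is a version with costs of a theorem of B\'ar\'any and Grinberg~\cite{BG}, proved by their method. It is used only in the analysis.

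\begin{lemma}\label{lem:round}
Let $Y_1,\dots,Y_k$ be finite sets whose elements $y$ have a vector $v(y)\in\R^n$ and a cost $t(y)\in\R$. Suppose the vectors within each set differ by at most $h$ in norm. Let $p_i$ be a probability distribution on $Y_i$ with mean vector $v_i$ and mean cost $t_i$. Then there are $y_i\in Y_i$ with
\[
\Big\|\sum_{i\le q}\big(v(y_i)-v_i\big)\Big\|\le(n+1)h\quad\text{for all }q\le k,\qquad\sum_{i\le k}t(y_i)\le\sum_{i\le k}t_i .
\]
\end{lemma}
\begin{proof}
For $q=1,\dots,k$ we construct distributions $p_1^q,\dots,p_q^q$. Consider the polytope of all $q$-tuples of distributions whose means add up to $\sum_{i\le q}(v_i,t_i)$, and whose $i$th member is supported in the support of $p_i^{q-1}$ for $i<q$. It contains $(p_1^{q-1},\dots,p_{q-1}^{q-1},p_q)$. Let $(p_1^q,\dots,p_q^q)$ be a vertex. The polytope is defined by nonnegativity and $q+n+1$ equations, so the vertex has at most $q+n+1$ nonzero coordinates. Hence at most $n+1$ of the $p_i^q$ are not point masses.

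Let $y_i$ be a cheapest element of the support of $p_i^k$. The bound on the cost follows. Since supports shrink, $y_i$ lies in the support of $p_i^q$ for every $q\ge i$. In the $q$th partial sum we may replace each $v_i$ by the mean vector of $p_i^q$. At most $n+1$ terms are then nonzero, and each has norm at most $h$.
\end{proof}

\begin{lemma}\label{lem:basis}
From a finite list of vectors in $\R^n$ one can select, in linear time, $g_1,\dots,g_p$ with $p\le n$ such that every vector in the list equals $\sum_k\lambda_kg_k$ with $|\lambda_k|\le2^n$.
\end{lemma}
\begin{proof}
Let $g_k$ be a vector of the list at greatest Euclidean distance from the span of $g_1,\dots,g_{k-1}$, and stop when this distance is zero. Let $\nu_1,\dots,\nu_p$ be the Gram--Schmidt orthonormalization. Every $g=\sum_k\lambda_kg_k$ in the list satisfies $|\nu_k\cdot g|\le\nu_k\cdot g_k$, and $\nu_k\cdot g_{k'}=0$ for $k'<k$. Taking the inner product with $\nu_k$ gives $|\lambda_k|\le1+\sum_{k'>k}|\lambda_{k'}|$. Thus $|\lambda_k|\le2^{p-k}$.
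\end{proof}

\begin{lemma}\label{lem:walks}
(a) A nonempty $\sigma$-chain over $\LL$ with points $x_i$ is the label sequence of a walk in $G(\LL,\sigma)$ through the vertices $[x_i]$.

(b) If a walk $W$ from $a$ to $a'$ in $G(\LL,\sigma)$ has $k$ arcs, then $\|a+v(W)-a'\|\le ks$, and its labels form a $(\sigma+ks)$-chain from $a$.
\end{lemma}
\begin{proof}
For (a), note that $x_i-e_i^+=x_{i-1}-e_i^-$ and that rounding moves each point by at most $s/2$. So~\eqref{eq:arc} holds. For (b), the last inequality of~\eqref{eq:arc} shows that the $i$th point of the chain is within $is$ of the $i$th vertex of the walk. For $i<k$, that vertex is within $\sigma+s$ of the start of the next label.
\end{proof}

\subsection{Compression on a fixed graph}
In this subsection we fix one call $\LL'=\texttt{Compress}(\LL,\sigma,r)$ and write $\len=\len_r$. Every arc has length at least $r$, and $R_i\le\beta r$. So a walk of length at most $R_i$ has at most $\beta$ arcs, and a loop has at most $3\beta$ arcs. By Lemma~\ref{lem:walks}(b), every loop $Z$ of a sparse hub of rank $i$ satisfies
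\begin{equation}\label{eq:loop}
\|v(Z)\|\le3\beta s,\qquad t(Z)\le3\Lambda R_i,\qquad t(\bar Z)\le3\Lambda R_i .
\end{equation}
The bounds on the durations hold because $Z$ and $\bar Z$ each consist of three parts, every one of which is a walk of length at most $R_i$ or the reversal of such a walk.

\begin{lemma}\label{lem:hubs}
(a) For every vertex $a$ there is a sparse hub $c$, of some rank $i$, whose distance to $a$ is at most $4\Lambda R_i/b\le R_i/2$.

(b) $\LL'$ is a library, and each new segment is the shortcut of a nonempty $(\sigma+\gamma)$-chain over $\LL$.

(c) The call adds at most $D\beta^{O(1)}|V|$ segments and takes time $D\beta^{O(1)}|E|\log(2|E|)$.
\end{lemma}
\begin{proof}
(a) Start with $c_0=a\in A_0$. If $c_i\in A_i$ is dense in round $i$, then by maximality its set $S(c_i)$ meets the set $S(c_{i+1})$, computed in the same round, of some $c_{i+1}\in A_{i+1}$. The distance from $c_{i+1}$ to $c_i$ is then at most $(1+\Lambda)R_i$. No hub is dense in round $\kappa-1$, because $D^\kappa\ge2|V|$. So some $c_i$ is sparse of rank $i$. Its distance to $a$ is at most $2\Lambda(R_0+\dots+R_{i-1})\le4\Lambda R_i/b$.

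(b) This follows from Lemma~\ref{lem:walks}(b), from $3\beta s\le\gamma$, and from the inequality $t(\bar\CC)\le\Lambda t(\CC)$, valid for every chain.

(c) We have $|A_i|\le2|V|/D^i$. This is clear for $i=0$, and for $i\ge1$ it holds because the hubs in $A_i$ were chosen with disjoint sets of volume greater than $D^i$. A search in round $i$ settles at most $D^{i+1}+1$ vertices and scans at most $D^{i+1}|E|/|V|$ arcs. One round therefore handles $O(D|V|)$ vertices and $O(D|E|)$ arcs, counted with multiplicity. The entries of the signature of a walk with at most $\beta$ arcs are $O(\beta^3)$. So signatures multiply both counts by $O(\beta^{3n})$. Each recorded list has at most $3\beta$ entries, and there are $\kappa\le\beta$ rounds. The logarithm accounts for the priority queues.
\end{proof}

\begin{lemma}\label{lem:signature}
Let $c$ be sparse of rank $i$, and let $W$ be a walk from $c$ with $\len(W)\le R_i$. Then one of the walks $Q=Q_{a,\omega}$ of $c$ satisfies $\len(Q)\le\len(W)$ and
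\[
v(W)-v(Q)=\sum_{k=1}^p\theta_kv(Z_k),\qquad|\theta_k|\le1/\beta .
\]
\end{lemma}
\begin{proof}
Since $c$ is sparse, $S(c)$ contains all vertices within distance $R_i$ of $c$. So all arcs of $W$ are local. Let $a$ be the end of $W$, let $\omega$ be its signature, and put $Q=Q_{a,\omega}$. Then $\len(Q)\le\len(W)$. As $P_c$ is empty, summing the vectors of the loops along $W$ telescopes:
\[
v(W)=v(P_a)+\sum_{\alpha\in W}v(Z_\alpha)=v(P_a)+\sum_{k}\Big(\sum_{\alpha\in W}\lambda_k(\alpha)\Big)v(Z_k).
\]
The walk has at most $\beta$ arcs, so the inner sum lies in $[\omega_k/\beta^2,\ \omega_k/\beta^2+1/\beta]$. The same statements hold for $Q$, and subtracting proves the lemma.
\end{proof}

\begin{lemma}\label{lem:compress}
For every $\sigma$-chain $\CC$ over $\LL$ there is a $(\sigma+\gamma)$-chain $\CC'$ over $\LL'$ from the same point, whose end is within $\gamma$ of the end of $\CC$, such that
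\[
\len_{2r}(\CC')\le(1+\varepsilon)\len_r(\CC)+\varepsilon\beta r .
\]
\end{lemma}
\begin{proof}
We may assume $\CC$ is nonempty and view it as a walk, by Lemma~\ref{lem:walks}(a).

\emph{Step 1: groups.} We cut the walk into groups, from left to right. Let $a$ be the current vertex, and let $c$ and $i$ be given by Lemma~\ref{lem:hubs}(a). The next group consists of the longest, possibly empty, initial part $B$ of the remaining walk with $\len(B)\le R_i/2$, followed by the next arc if there is one. Denote the label of that arc by $e$. Every group is nonempty, and every group except possibly the last has length greater than $R_i/2$.

Let $P=P_a$ be the stored walk from $c$ to $a$. Then $\len(P)\le4\Lambda R_i/b$ and $\len(PB)\le R_i$. Lemma~\ref{lem:signature} gives a stored walk $Q$ with $\len(Q)\le\len(P)+\len(B)$ and
\begin{equation}\label{eq:identity}
v(B)=-v(P)+\sum_k\theta_kv(Z_k)+v(Q),\qquad\sum_k|\theta_k|\le n/b\le1 .
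\end{equation}

\emph{Step 2: rounding the loops.} For this group, consider the distribution that gives probability $|\theta_k|$ to $\langle Z_k\rangle$ if $\theta_k\ge0$, and to its reversal if $\theta_k<0$. The remaining probability goes to an empty choice with zero vector and zero duration. The mean vector is $\sum_k\theta_kv(Z_k)$. By~\eqref{eq:loop}, the mean duration is at most $3n\Lambda R_i/b$, and the possible vectors differ by at most $6\beta s$.

Apply Lemma~\ref{lem:round} to all groups together. It selects a choice $y$ in each group. Define $\CC'$ by replacing each group with
\[
\overline{\langle P\rangle},\quad y,\quad\langle Q\rangle,\quad e,
\]
omitting the entries that are empty or absent.

\emph{Step 3: positions.} Compare the points of $\CC'$ and $\CC$ at the start of a group, just before $e$, and at the end of a group. By~\eqref{eq:identity}, their difference is in each case one of the partial sums in Lemma~\ref{lem:round}. Its norm is therefore at most $\xi\triangleq6(n+1)\beta s\le\gamma$. This proves the claim about the ends, and it shows that $e$ is translated by at most $\sigma+\gamma$.

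At the start of the group, the point $x'$ of $\CC'$ is within $\xi+s/2$ of $a$. The segment $\overline{\langle P\rangle}$ starts at $c+v(P)$, which is within $\beta s$ of $a$. So it is translated by at most $\xi+2\beta s$, and the next point $x'-v(P)$ is within $\xi+2\beta s$ of $c$. This is also true if $P$ is empty. The segment $y$ starts within $3\beta s$ of $c$ and has $\|v(y)\|\le3\beta s$, while $\langle Q\rangle$ starts at $c$. Both are thus translated by at most $\xi+5\beta s\le\gamma$. Hence $\CC'$ is a $(\sigma+\gamma)$-chain.

\emph{Step 4: length.} By Lemma~\ref{lem:round}, we may charge each $y$ its mean duration. A group is replaced by at most four segments, and $r\le R_i/b$. The $\len_{2r}$ charged to the replacement therefore exceeds the $\len_r$ of the group by at most
\[
(\Lambda+1)\len(P)+\frac{3n\Lambda R_i}{b}+8r\le\big(8\Lambda^2+3n\Lambda+8\big)\frac{R_i}{b}\le\frac{\varepsilon R_i}{2}.
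\]
For every group but the last, this is at most $\varepsilon$ times the length of the group. For the last group it is at most $\varepsilon\beta r$. Summing over the groups completes the proof.
\end{proof}

\subsection{Chains and trajectories}
Consider a $\sigma$-chain over $\LL_{j}$ with $j\ge1$. Replace each segment outside $\LL_{j-1}$ by its stored chain, translated by the same vector as the segment. By Lemma~\ref{lem:hubs}(b), the result is a $(\sigma+\sigma_j)$-chain over $\LL_{j-1}$. Since $\sigma_1+\dots+\sigma_{J+1}\le(J+2)^2\gamma=\rho$, iteration gives the following fact.
\begin{itemize}
\item[($*$)] For $j\le J$, a $\sigma_{j+1}$-chain over $\LL_j$ unfolds into a $\rho$-chain of primitives with the same start, end and duration.
\end{itemize}

\begin{lemma}\label{lem:safe}
If $\hat\TT(x)<\infty$, then $u_x$ has clearance $\delta/2$ at $x$.
\end{lemma}
\begin{proof}
If the kept walk is empty, then $[x]$ is terminal and the claim is clear. Otherwise the walk was accepted at some level $j$, so it has at most $2\beta$ arcs and duration at most $2T$. By Lemma~\ref{lem:walks}(b) and ($*$), it unfolds into a $\rho$-chain of primitives from $[x]$ that ends within $2\beta s\le2\rho$ of a terminal point.

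Let $p(t)$ be the polygonal curve that traverses the translated primitives in their durations. On a primitive with base point $z$ we have $\dot p=f(z,u_x(t))$ and $\|p-z\|\le\rho+s\le2\rho$. Hence $\|\dot p-f(p,u_x)\|\le2l\rho$, and Gr\"onwall's inequality gives
\[
\|\phi(t;x,u_x)-p(t)\|\le\tfrac s2\chi+2\rho(\chi-1).
\]
The true trajectory thus stays within $3\rho\chi=\delta/8$ of free points and ends within $\delta/8$ of a terminal point. Its clearance is at least $5\delta/8$.
\end{proof}

\begin{lemma}\label{lem:discretize}
Suppose $\delta/(8M)\le\TT_\delta(x)\le T$. Then there are a point $x_{\mathrm g}$ with $x_{\mathrm g}+\delta\BB\subseteq\Xf\cap\Xg$ and a $\sigma_0$-chain $\CC_0$ over $\LL_0$ from $[x]$ that ends within $2s\chi+2(n+1)s$ of $x_{\mathrm g}$, such that
\[
\TT_\delta(x)\le\len_{r_0}(\CC_0)\le(1+\varepsilon)^4\TT_\delta(x).
\]
\end{lemma}
\begin{proof}
Take a control $u$ with clearance $\delta$ at $x$ and duration $t^*\le(1+\varepsilon)\TT_\delta(x)$. Let $x_{\mathrm g}=\phi(t^*;x,u)$. Slow the trajectory down by setting
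\[
\psi(t)=\phi\big(\min\{t/(1+\varepsilon),\,t^*\};x,u\big).
\]
As $0\in F$, we have $\dot\psi\in F(\psi)/(1+\varepsilon)$ almost everywhere. Let $k=\lceil(1+\varepsilon)t^*/\tau\rceil$, so that $\psi(k\tau)=x_{\mathrm g}$. By~\eqref{eq:params}, $\tau\le\varepsilon t^*$. Hence $t^*\le k\tau\le(1+\varepsilon)^2t^*\le2T$.

Put $y_0=[x]$. Given $y_i$, let $z_i=[y_i]$ and $d_i=\|y_i-\psi(i\tau)\|+\frac32s$. On $[i\tau,(i+1)\tau]$ we have $\|\psi-z_i\|\le d_i$. By (A2) and (A3), some $v_i\in\tau F(z_i)/(1+\varepsilon)$ is within $\tau ld_i$ of $\psi((i+1)\tau)-\psi(i\tau)$. Set $y_{i+1}=y_i+v_i$. Then $d_0\le2s$ and $d_{i+1}\le(1+\tau l)d_i$, so $d_i\le2s\chi\le\delta/8$ for all $i\le k$. In particular every $z_i$ is free.

By (A6), $v_i$ is a convex combination of the vectors $\tau f(z_i,u')$ with $u'\in\UU(z_i)$. These vectors have norm at most $s$. Lemma~\ref{lem:round} selects one of the corresponding primitives for each $i<k$, so that the points of the resulting chain $\CC_0$ are within $2(n+1)s$ of the $y_i$. Since $(2n+3)s\le\gamma$, this is a $\sigma_0$-chain, and it ends as claimed. Finally, $\len_{r_0}(\CC_0)=(1+\varepsilon)k\tau$.
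\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Part (i) is Lemma~\ref{lem:safe}.

For (ii), suppose first that $\TT_\delta(x)<\delta/(8M)$. Then $x+\delta\BB\subseteq\Xf$ and $x+\frac78\delta\BB\subseteq\Xg$. So $[x]$ is terminal and $\hat\TT(x)=0$.

Otherwise take $\CC_0$ from Lemma~\ref{lem:discretize}. Repeated use of Lemma~\ref{lem:compress} yields a $\sigma_j$-chain $\CC_j$ over $\LL_j$ from $[x]$ for each $j\le J$. Write $\ell_j=\len_{r_j}(\CC_j)$. Since $r_0+\dots+r_{j-1}\le r_j$,
\[
\ell_j\le(1+\varepsilon)^j(\ell_0+\varepsilon\beta r_j).
\]
By~\eqref{eq:params}, $\beta r_0\le\ell_0\le2T\le\beta r_J$. So some $j\le J$ satisfies $\ell_0\le\beta r_j\le2\ell_0$. For this $j$,
\[
\ell_j\le(1+\varepsilon)^{J+2}\ell_0\le\min\big\{2\beta r_j,\ (1+\eta)\TT_\delta(x)\big\}.
\]
The grid point nearest to the end of $\CC_j$ is within $2s\chi+(2n+3)s+J\gamma\le3\rho\chi=\delta/8$ of $x_{\mathrm g}$, so it is terminal. By Lemma~\ref{lem:walks}(a), there is a walk of length $\ell_j$ from $[x]$ to a terminal point at level $j$. A shortest such walk is therefore accepted, and its duration is at most $\ell_j$. This proves (ii).

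It remains to bound the running time. A single segment of $\LL_j$ is a chain from its own start. By ($*$), its endpoints are within $\rho+s$ of free points. Hence every vertex of every graph lies within $2(\rho+s)\le1$ of $\XX$, and so belongs to the cube of step 1. Since $J\le1/\varepsilon\le\beta$, this cube contains $N=O(s^{-n})\le\delta^{-n}\beta^{O(1)}$ grid points. In every call, $D\le\delta^{-n/\kappa}\beta^{O(1)}$.

By (A6), $|\LL_0|\le N\beta^{O(1)}$. By Lemma~\ref{lem:hubs}(c), each call adds at most $N\delta^{-n/\kappa}\beta^{O(1)}$ segments. This bound does not involve the size of the current library, so the losses do not multiply across levels. By~\eqref{eq:arc}, each segment labels $O((1+\sigma_j/s)^n)\le\beta^{O(1)}$ arcs. Thus every graph has at most $\delta^{-n-n/\kappa}\beta^{O(1)}$ arcs. The logarithmic factors are also at most $\beta^{O(1)}$, because $\log(1/\delta)=O(J)$. The total time is therefore at most
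\[
\delta^{-n}\,\delta^{-n/\kappa}\,b^{O(\kappa)}\le\delta^{-n}\exp\Big(O\big(\sqrt{\log(1/\delta)\log b}+\log b\big)\Big).
\]
Since $J=O(\log\frac1{\delta\eta})$, we have $\log b=O(\zeta)$, which gives the stated bound.

The values $\hat\TT$ are stored in an array. The stored lists are nonempty and nested to depth at most $J+1$. Depth-first unfolding therefore produces each primitive in time $O(J)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:feedback}}
We use many tables with slightly different clearances and put a price on giving up clearance. Let
\[
\mu=\frac{\eta\Delta}8,\qquad K=\Big\lceil\frac{2T}\mu\Big\rceil+2,\qquad\delta'=\frac\delta K,\qquad\eta'=\min\Big\{\frac\eta4,\frac\mu{2T}\Big\},\qquad c_0=\frac1{(32T+2)\chi}.
\]
For $q=1,\dots,K$, replace $\Xf$ by $\{z:z+(q-1)\delta'\BB\subseteq\Xf\}$, and treat $\Xg$ likewise. A collision check for these sets is a collision check for the original ones with a larger radius. Apply Theorem~\ref{th:main} with parameters $\delta',\eta'$ and horizon $2T$. We obtain a table $\hat\TT_q$ whose controls have clearance $(q-\frac12)\delta'$ in the original problem, and
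\begin{equation}\label{eq:tables}
\hat\TT_q(x)\le(1+\eta')\TT_{q\delta'}(x)\le\TT_{q\delta'}(x)+\mu\qquad\text{whenever }\TT_{q\delta'}(x)\le2T .
\end{equation}
Both $K$ and $1/\eta'$ are $O(1/(\eta\Delta))$. So all tables together take time $\delta^{-n}\Gamma(\delta,\eta\Delta)$, after enlarging $C$. Define
\[
H(x)\triangleq\min_{1\le q\le K}\big\{\hat\TT_q(x)+(K-q)\mu\big\}.
\]
Where $H(x)<\infty$, let $\pi(x)$ be the control of a minimizing table, truncated to duration at most $\Delta$. Elsewhere $\pi$ is arbitrary.

Suppose $H(x)\le2T$, with minimizer $q$. Then $(K-q)\mu\le2T$, so $q\ge2$. Apply the whole control of table $q$, with the disturbance acting during the first period only. Since $K\eta\Delta\le16T+1$, Gr\"onwall's inequality bounds the deviation from the undisturbed trajectory by $c_0\eta\delta\Delta\chi\le\delta'/2$. Hence the robot is safe during this period. If $\hat\TT_q(x)\le\Delta$, it reaches the goal by time $\hat\TT_q(x)\le H(x)$.

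Otherwise let $x'$ be the state at the end of the period. The rest of the control has clearance $(q-1)\delta'$ at $x'$. By~\eqref{eq:tables}, $\hat\TT_{q-1}(x')\le\hat\TT_q(x)-\Delta+\mu$. Therefore
\[
H(x')\le H(x)-\Delta+2\mu=H(x)-(1-\eta/4)\Delta .
\]
As $H\ge0$, induction shows that the closed loop safely reaches the goal by time $H(x)/(1-\eta/4)$.

If $\TT_\delta(x)\le T$, then $H(x)\le\hat\TT_K(x)\le(1+\eta/4)\TT_\delta(x)\le2T$. The inequality $(1+\eta/4)/(1-\eta/4)\le1+\eta$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:lower}}
We use a Lipschitz flow box (cf.~\cite{CB}). Let $\iota$ be a linear isomorphism from $\R^{n-1}$ onto a complement of $f(x_0,u_0)$. For $(t,y)\in[0,a]^n$ put $\Phi(t,y)=\phi(t;x_0+\iota y,u_0)$. By (A2), $\Phi$ differs from the invertible affine map $x_0+tf(x_0,u_0)+\iota y$ by a map with Lipschitz constant $O(a)$. Fix $a\le T$ so small that $\Phi$ is bi-Lipschitz with image in $\XX$.

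By invariance of domain there is a constant $C_1$ with the following property: the image of any open cube of side $C_1\delta$ in $[0,a]^n$ contains the closed $\delta$-ball about the image of its center. Place a grid of $p^n$ cells of this side in $[0,a]^n$, where $p=\lfloor a/(C_1\delta)\rfloor$. We may assume $p\ge4$. A \emph{tube} is the interior of a row of cells in the direction of $t$, so there are $K=p^{n-1}$ disjoint tubes. The $g=p-2$ cells of a row other than its first and last are its \emph{gates}.

An instance is specified by declaring some gates blocked. The set $\Xf$ is the image of the union of the tubes with the closed blocked cells removed. The set $\Xg$ is the image of the interiors of the last cells, and is the same in all instances. Let $x$ be the image of the center of the first cell of a tube. If the tube has no blocked gate, the constant control $u_0$ shows that $\TT_\delta(x)\le T$. If it has a blocked gate, then no continuous path in $\Xf$ joins $x$ to $\Xg$, so $\TT_0(x)=\infty$.

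Since $n\ge2$, every point is within $C_2\delta$ of a point outside the images of all tubes, for a constant $C_2$. A collision check of radius at least $C_2\delta$ therefore has the same answer in all instances. A smaller check involves $O(1)$ gates. It thus suffices to consider algorithms that probe single gates, at most $q$ times.

Let $I_0$ have one blocked gate in each tube, chosen uniformly and independently. Obtain $I_1$ from $I_0$ by unblocking a uniformly random tube. Run the algorithm on both with the same random bits.

Consider the run on $I_0$. A probe of a new gate, in a tube where fewer than $g/2$ gates have been probed, finds a blocked gate with conditional probability at most $2/g$. At most $2q/g$ tubes receive $g/2$ or more probes. So the expected number of blocked gates found is at most $4q/g$. The unblocked tube is independent of this run, and the two runs coincide unless its gate is found. They therefore differ with probability at most $4q/(gK)$.

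On the other hand, both outputs are correct with probability at least $1/3$, and then they differ at the starting point of that tube. Hence $q\ge gK/12=\Omega(\delta^{-n})$. \hfill$\square$

\section{Examples and Discussion}\label{sec:examples}
The results above are asymptotic, and we report no experiments. The examples below indicate their scope, for a fixed horizon and fixed $\eta$.

\subsection{Simple car}
The model $\dot x=u_1\cos\theta$, $\dot y=u_1\sin\theta$, $\dot\theta=u_2$ with $\UU=[-1,1]^2$ is covered by Remark~\ref{rem:driftless}, with $\Lambda=1$ and $\UU(z)$ the four corners of $\UU$. Since the horizon is bounded, the angle can be unrolled onto a bounded interval, with periodic obstacles. The complexity is $\delta^{-3-o(1)}$, whereas the two sample counts in Section~\ref{sec:intro} are $\delta^{-4}$ and $\delta^{-6}$. A slower reverse gear only changes $\Lambda$.

\subsection{Chained systems}
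The chained form $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_i=x_{i-1}u_1$ for $3\le i\le n$ is a standard local model of wheeled vehicles~\cite{MS}. It is covered after cutting off the fields outside a neighborhood of $\XX$. Here $n_H=1+n(n-1)/2$. For $n=6$, the exponent of hPolicy is $6$, while $n_H=16$ and $2n=12$. Singular configurations and changes of rank need no special treatment, since the proof uses no bracket condition.

\subsection{Dubins car}
The Dubins car violates (A4), as does the double integrator. Theorem~\ref{th:lower} applies to them, but Theorems~\ref{th:main} and~\ref{th:feedback} do not. Reversibility is what allows a chain to make a detour to a hub and to run a loop in either direction.

\section{Conclusions and Future Work}\label{sec:conclusion}
For a fixed nontrivial reversible system in dimension $n\ge2$ and a fixed horizon, planning from all states with clearance $\delta$ and accuracy $\eta=\delta^{o(1)}$ has complexity $\delta^{-n-o(1)}$. The exponent is the same as for a robot without differential constraints.

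Three questions remain open here. The first is whether the same exponent can be attained for general systems with drift. The second is whether the factor $\Gamma$, which is large at practical resolutions, can be made polynomial in $\log(1/\delta)$ and $1/\eta$. The third concerns the horizon. Our constants grow exponentially in $lT$ through Gr\"onwall's inequality, so the bound does not cover maneuvers whose duration grows like a power of $1/\delta$, such as parking in a very tight gap. For controllable systems, local corrections may remove this dependence.

\begin{thebibliography}{99}
\bibitem{DXCR} B. Donald, P. Xavier, J. Canny, and J. Reif, ``Kinodynamic motion planning,'' \emph{J. ACM}, vol.~40, 1993.
\bibitem{JIP} L. Janson, B. Ichter, and M. Pavone, ``Deterministic sampling-based motion planning: Optimality, complexity, and performance,'' \emph{Int. J. Robotics Research}, vol.~37, 2018.
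\bibitem{TSP} M. Tsao, K. Solovey, and M. Pavone, ``Sample complexity of probabilistic roadmaps via $\epsilon$-nets,'' in \emph{Proc. ICRA}, 2020.
\bibitem{KF13} S. Karaman and E. Frazzoli, ``Sampling-based optimal motion planning for non-holonomic dynamical systems,'' in \emph{Proc. ICRA}, 2013.
\bibitem{SJP} E. Schmerling, L. Janson, and M. Pavone, ``Optimal sampling-based motion planning under differential constraints: The driftless case,'' in \emph{Proc. ICRA}, 2015; arXiv:1403.2483.
\bibitem{iPolicy} G. Zhao, D. K. Jha, Y. Wang, and M. Zhu, ``iPolicy: Incremental policy algorithms for feedback motion planning,'' arXiv:2401.02883, 2024.
\bibitem{CQS} P. Cardaliaguet, M. Quincampoix, and P. Saint-Pierre, ``Set-valued numerical analysis for optimal control and differential games,'' in \emph{Stochastic and Differential Games}, Birkh\"auser, 1999.
\bibitem{BL} J. Barraquand and J.-C. Latombe, ``Nonholonomic multibody mobile robots: Controllability and motion planning in the presence of obstacles,'' \emph{Algorithmica}, vol.~10, 1993.
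\bibitem{SST} Y. Li, Z. Littlefield, and K. E. Bekris, ``Asymptotically optimal sampling-based kinodynamic planning,'' \emph{Int. J. Robotics Research}, vol.~35, 2016.
\bibitem{DH} S. A. Deshpande and J. P. How, ``Dispersive forward tree search for optimal control: Coverage, complexity, and computation,'' arXiv:2608.26314, 2026.
\bibitem{BR} W.-J. Beyn and J. Rieger, ``Numerical fixed grid methods for differential inclusions,'' \emph{Computing}, vol.~81, 2007.
\bibitem{RW} J. Rieger and K. Wawryk, ``Towards optimal space-time discretization for reachable sets of nonlinear control systems,'' arXiv:2305.12727, 2023.
\bibitem{ACD} Y. Achdou and I. Capuzzo-Dolcetta, ``Approximation of solutions of Hamilton--Jacobi equations on the Heisenberg group,'' \emph{ESAIM: M2AN}, vol.~42, 2008.
\bibitem{KCM} ``Kinematically constrained marching for optimal Reeds--Shepp nonholonomic path planning on 2-D Cartesian grids,'' arXiv:2612.07939, 2026.
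\bibitem{Cohen} E. Cohen, ``Polylog-time and near-linear work approximation scheme for undirected shortest paths,'' \emph{J. ACM}, vol.~47, 2000.
\bibitem{YC} L. Ying and E. J. Cand\`es, ``The phase flow method,'' \emph{J. Comput. Phys.}, vol.~220, 2006.
\bibitem{EP} M. Elkin and D. Peleg, ``$(1+\epsilon,\beta)$-spanner constructions for general graphs,'' \emph{SIAM J. Comput.}, vol.~33, 2004.
\bibitem{TZ} M. Thorup and U. Zwick, ``Spanners and emulators with sublinear distance errors,'' in \emph{Proc. SODA}, 2006.
\bibitem{Bernstein} A. Bernstein, ``Near linear time $(1+\epsilon)$-approximation for restricted shortest paths in undirected graphs,'' in \emph{Proc. SODA}, 2012.
\bibitem{Ashvinkumar} V. Ashvinkumar, ``A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs,'' arXiv:2610.18337, 2026.
\bibitem{BG} I. B\'ar\'any and V. S. Grinberg, ``On some combinatorial questions in finite-dimensional spaces,'' \emph{Linear Algebra Appl.}, vol.~41, 1981.
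\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches,'' in \emph{Proc. STOC}, 2004.
\bibitem{MS} R. M. Murray and S. S. Sastry, ``Nonholonomic motion planning: Steering using sinusoids,'' \emph{IEEE Trans. Automatic Control}, vol.~38, 1993.
\bibitem{CB} C. Calcaterra and A. Boldt, ``Lipschitz flow-box theorem,'' \emph{J. Math. Anal. Appl.}, vol.~338, 2008.
\end{thebibliography}
\end{document}
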